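# A SHORT PROOF OF CONSISTENT CLASSIFICATION FOR MIXTURES OF RANDOM DISTRIBUTIONS WITH GIVEN COMPONENTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Emilion's classification theorem for finite mixtures of normalized weighted gamma processes whose base measures are distinct probabilities equivalent to Lebesgue measure. As the partition is refined, the S.A.E.M. algorithm recovers the class of each observation and, for large samples, the mixing weights. As in the original proof, the E step uses the marginals of the true components.

Orthogonality of the components comes from a symmetry argument on ratios of masses. The only limit theorems used are the strong law of large numbers and Lévy's zero-one law.

*AMS subject classifications.* Primary 62H30; secondary 60G57, 60G30.

*Key words and phrases.* Classification, Dirichlet processes, mixture, mutual singularity, random distributions, S.A.E.M. algorithm, weighted gamma processes.

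## 1. Introduction

A random distribution (RD) is a random variable whose values are probability measures. RDs serve as models when each statistical unit is summarized by a histogram; see Nieto-Barajas (2026) for a recent example. To classify such units, Emilion (2002, 2005) takes a finite mixture of laws of RDs and applies a mixture algorithm to the masses of the cells of a partition. His main result (Theorem 3 of the 2005 paper) says that the classification becomes exact as the cells shrink.

The difficulty is to show that the components are mutually singular. Emilion combines Ferguson's (1973) series representation with Kakutani's theorem on product measures. He also computes the finite-dimensional likelihood ratios, and then applies the martingale theorem.

For Dirichlet processes, the shortest earlier route that we know reads the base measure off an i.i.d. sequence of atoms. That sequence is supplied by Ferguson's series or by the theorem of Korwar and Hollander (1973). Spatial weights can then be handled through the quasi-invariance theorem of Tsilevich, Vershik and Yor (2000). These arguments all begin with a theorem on the structure of the process.

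Our argument begins with the definition. Take disjoint pairs of sets $(A_j,B_j)$ that are balanced for one base measure and tilted towards $B_j$ for the other. The ratios $X(A_j)/X(A_j\cup B_j)$ are independent. By symmetry their means equal $1/2$ in the first case and stay uniformly below $1/2$ in the second, so their average separates the two laws. We use neither atoms nor density formulas. One induction then controls all the iterations of the algorithm at once.

Separating laws of RDs by means of independent splitting ratios is an old idea: see Freedman (1966), Dubins and Freedman (1967), and Emilion's own treatment of Kraft processes. What we add is the choice of pairs and the symmetry bound, which make the law of the ratios irrelevant. The use of martingale convergence to pass from singularity to classification, and the last step for the weights, follow Emilion.

Section 2 introduces the components and states their orthogonality. Section 3 describes the algorithms. Section 4 states the main result and explains why the component densities must be taken as given. Section 5 contains the proofs.

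## 2. Orthogonality of the components

Let $V=[0,1]$, with Lebesgue measure $\lambda$. The set $\mathbf P(V)$ of Borel probabilities on $V$ carries the $\sigma$-field $\mathcal B$ generated by the maps $f\mapsto f(A)$. A *base measure* will mean a probability on $V$ equivalent to $\lambda$.

### 2.1. Normalized weighted gamma processes.

**Definition 1.** An RD $X$ is *normalized independent* with base measure $\alpha$ if there are laws $\mu_a$ on $(0,\infty)$, $0<a<1$, with the following property. For every partition of $V$ into $k\ge2$ Borel sets $C_1,\dots,C_k$ of positive measure,

$$
(X(C_1),\dots,X(C_k))\overset{d}{=}\frac{(Z_1,\dots,Z_k)}{Z_1+\dots+Z_k},\qquad Z_i\sim\mu_{\alpha(C_i)}\ \text{independent}. \tag{2.1}
$$

Emilion's process $\mathcal D(\alpha;\beta)$ is the case $\mu_a(dx)\propto\beta(x)x^{a-1}e^{-x}\,dx$. Taking $\beta=1$ gives the Dirichlet process $\mathcal D(\alpha)$.

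### 2.2. Lo's form of the weights.

In Lo (1982) the weight is a function of position. After normalization, his process is

$$
X(A)=\frac{\int_A\beta\,dY}{\int_V\beta\,dY},\qquad Y\sim\mathcal D(\alpha), \tag{2.2}
$$

where $\beta:V\to(0,\infty)$ is $\alpha$-integrable. We treat both forms, so that nothing depends on their being equivalent.

**Theorem 1.** *Let $P$ and $P'$ be laws of RDs, each of the form (2.1) or (2.2), with distinct base measures $\alpha$ and $\alpha'$. Then $P$ and $P'$ are mutually singular.*

Consequently, if $P_1,\dots,P_K$ are such laws with distinct base measures, there are disjoint sets $S_s\in\mathcal B$ with $P_s(S_s)=1$. Indeed, choose $T_{sr}$ with $P_s(T_{sr})=1$ and $P_r(T_{sr})=0$, and put $S_s=\bigcap_{r\ne s}(T_{sr}\setminus T_{rs})$. Following Emilion, we call such sets *supports*. They are not topological supports.

## 3. Algorithms on a finite partition

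Let $\sigma_l$ be the partition of $V$ into $2^l$ dyadic intervals. Let $\mathcal G_l$ be generated by the maps $f\mapsto f(C)$, $C\in\sigma_l$. These $\sigma$-fields increase, and by the monotone class theorem they generate $\mathcal B$.

Write $g_{sl}$ for a finite density of the restriction of $P_s$ to $\mathcal G_l$, with respect to a $\sigma$-finite measure $\nu_l$ common to all $s$. For $\mathcal D(\alpha_s;\beta_s)$ one may take the usual density on the simplex, evaluated at the cell masses of $f$. In general one may take $\nu_l=\sum_sP_s$. The observations are $f_1,\dots,f_n\in\mathbf P(V)$, with $n\ge K$.

### 3.1. S.A.E.M. algorithm.

This algorithm is due to Celeux and Diebolt (1992). Fix a threshold $c(n)>0$ and numbers $\gamma_q\in(0,1]$ with $\gamma_0=1$ and $\gamma_q\to0$. Start from arbitrary probability vectors $(t^0_{is})_{s\le K}$, and repeat the following steps for $q=0,1,\dots$

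*S step.* Draw a class for each $i$ with probabilities $(t^q_{is})_s$, and let $e^q_{is}$ be the indicator that class $s$ is drawn. The draw is rejected if some class has fewer than $nc(n)$ members.

*M step.* Put

$$
p^{q+1}_s=(1-\gamma_q)\,\frac1n\sum_{i}t^q_{is}+\gamma_q\,\frac1n\sum_{i}e^q_{is}. \tag{3.1}
$$

*E step.* Put

$$
t^{q+1}_{is}=\frac{p^{q+1}_s\,g_{sl}(f_i)}{\sum_r p^{q+1}_r\,g_{rl}(f_i)}. \tag{3.2}
$$

After a rejection one may restart or draw again; our estimates hold either way. A *run* is a sequence of iterations, beginning at $q=0$, whose draws are accepted. The *output* $(t_{is}(\sigma_l),p_s(\sigma_l))$ may be either of the following:

- any limit point of $(t^q_{is},p^q_s)$, as $q\to\infty$, along an infinite run;
- the value at iteration $Q(l)$ of a run, where $Q(l)\to\infty$ as $l\to\infty$.

### 3.2. DS algorithm.

With the same densities, the algorithm of Diday and Schroeder (1976) puts $f_i$ in a class that maximizes $g_{sl}(f_i)$. Its weights are the class frequencies.

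## 4. Classification in a mixture of RDs

### 4.1. Main result.

**Theorem 2** (Emilion (2005), Theorem 3). *Let $\mathcal P_X=\sum_{s=1}^Kp_sP_s$, where each $P_s$ is a normalized weighted gamma process $\mathcal D(\alpha_s;\beta_s)$, or more generally any law of the form (2.1) or (2.2). Assume that the $\alpha_s$ are distinct probabilities equivalent to $\lambda$, and let $S_1,\dots,S_K$ be disjoint supports.*

*There are measurable sets $S'_s\subset S_s$ with $\mathcal P_X(S_s\setminus S'_s)=0$ for which the following holds. If $f_1,\dots,f_n\in\bigcup_sS'_s$, then all outputs of the S.A.E.M. algorithm of Section 3.1, which uses the component densities $g_{sl}$, satisfy*

$$
\lim_{l\to\infty}t_{is}(\sigma_l)=\begin{cases}1&\text{if }f_i\in S'_s,\\0&\text{if }f_i\notin S'_s,\end{cases}
\qquad
\lim_{l\to\infty}p_s(\sigma_l)=\frac{n_s}{n},
$$

*where $n_s=\#\{i\le n:f_i\in S'_s\}$. If $f_1,f_2,\dots$ are i.i.d. with law $\mathcal P_X$, then almost surely*

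$$
\lim_{n\to\infty}\lim_{l\to\infty}p_s(\sigma_l)=p_s .
$$

*The same conclusions hold for the DS algorithm of Section 3.2, with $t_{is}$ the indicator of the assigned class.*

### 4.2. The densities in the E step.

Emilion's description of S.A.E.M. also refits the component parameters. His proof, however, identifies the ratios in the E step with the likelihood ratios of the true components. We have made this identification explicit in (3.2).

It cannot simply be dropped, because the statement is false for an algorithm that fits its components from the data alone. Exchange the names of the first two components. This changes neither $\mathcal P_X$ nor the algorithm, so for $P_1$-almost every $f_i$ the output $t_{i1}(\sigma_l)$ would have to tend both to $1$ and to $0$.

Allowing a relabelling does not save the original argument, which asserts the zero-one limits already for $t^1_{is}$. Take $K=2$, and suppose that the observations are repeated so that the first draw forms two classes which are copies of each other. Refitting then gives equal densities and equal weights, and $t^1_{is}=1/2$ for every $l$. We make no claim about the long-run behaviour of the refitted algorithm up to relabelling.

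## 5. Proofs

We use two textbook facts (Williams (1991), Sections 7.2 and 14.2).

- *Strong law.* If the $\xi_j$ are independent with values in $[0,1]$, then $J^{-1}\sum_{j\le J}(\xi_j-E\xi_j)\to0$ a.s.
- *Lévy's zero-one law.* If $M$ is a probability, the $\mathcal G_l$ increase and $S\in\bigvee_l\mathcal G_l$, then $M(S\mid\mathcal G_l)\to1_S$, $M$-a.s.

**PROOF OF THEOREM 1.**

Suppose first that both laws have the form (2.1). The common denominator in (2.1) cancels from any ratio of masses. For disjoint sets of positive measure that leave a remainder of positive measure, this has two consequences.

(a) Ratios of masses formed from disjoint groups of these sets are independent.

(b) If $C_1,\dots,C_r$ have the same base measure, each ratio $X(C_i)/X(C_1\cup\dots\cup C_r)$ has mean $1/r$, since these ratios have the same law and add up to $1$.

Let $\rho=d\alpha'/d\alpha$. Since $\int\rho\,d\alpha=1$ and $\alpha'\neq\alpha$, there is an integer $m\ge1$ such that both

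$$
A=\{\rho\le1\}\qquad\text{and}\qquad B=\{\rho\ge1+1/m\}
$$

have positive measure. As $\alpha$ has no atoms, we can choose pairwise disjoint sets $A_j\subset A$ and $B_j\subset B$, $j\ge1$, with $\alpha(A_j)=\alpha(B_j)>0$. Put

$$
R_j(f)=\frac{f(A_j)}{f(A_j\cup B_j)},
$$

with $0/0=0$. By (a), the $R_j$ are independent under $P$ and under $P'$. By (b), $E_PR_j=1/2$.

To bound the mean under $P'$, let $\delta=\alpha'(A_j)/m>0$. Then

$$
\alpha'(B_j)\ge(1+1/m)\,\alpha(B_j)=(1+1/m)\,\alpha(A_j)\ge(m+1)\,\delta .
$$

Cut $A_j$ into $m$ pieces of $\alpha'$-measure $\delta$, and cut $m+1$ such pieces out of $B_j$. Discarding the rest of $B_j$ can only increase $R_j$. Hence (b), applied to these $2m+1$ pieces, gives

$$
E_{P'}R_j\le\frac{m}{2m+1}<\frac12 .
$$

By the strong law, the measurable set

$$
T=\Big\{f:\ \frac1J\sum_{j\le J}R_j(f)\to\frac12\Big\}
$$

satisfies $P(T)=1$ and $P'(T)=0$.

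*Lo's form.* Suppose that one or both laws have the form (2.2). Before choosing the pairs, shrink $A$ and $B$ to sets of positive measure on which the weight functions lie in some interval $[1/L,L]$. Let $X,Y$ be as in (2.2), and put $r=R_j(Y)$. Then $R_j(X)=\kappa r/(\kappa r+1-r)$ for some $\kappa\in[L^{-2},L^2]$, so

$$
|R_j(X)-R_j(Y)|\le L^2\,r(1-r).
$$

The variable $r$ has the beta law whose parameters $a,b$ are the base measures of $A_j,B_j$. Thus

$$
E\,r(1-r)=\frac{ab}{(a+b)(a+b+1)}\le a+b .
$$

These bounds are summable in $j$, because the sets are disjoint. Therefore $R_j(X)-R_j(Y)\to0$ a.s., and the events $X\in T$ and $Y\in T$ agree a.s. The first case applies to $Y$. □

**PROOF OF THEOREM 2.**

*The sets $S'_s$.* Put $M=K^{-1}\sum_rP_r$ and $\pi_{sl}=g_{sl}/\sum_rg_{rl}$, with $0/0=0$. For $H\in\mathcal G_l$,

$$
\int_H\pi_{sl}\,dM=\frac1K\int_Hg_{sl}\,d\nu_l=\frac1KP_s(H)=M(H\cap S_s).
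$$

Hence $\pi_{sl}=M(S_s\mid\mathcal G_l)$. By Lévy's law,

$$
S'_s=\{f\in S_s:\ \pi_{sl}(f)\to1\}
$$

differs from $S_s$ by a set that is null for $M$, and so for $\mathcal P_X$.

Fix observations $f_i\in S'_{s(i)}$, $i\le n$. For large $l$ we have $g_{s(i)l}(f_i)>0$ for all $i$, and

$$
\varepsilon_l:=\max_{i\le n}\frac{\sum_{r\ne s(i)}g_{rl}(f_i)}{g_{s(i)l}(f_i)}
=\max_{i\le n}\Big(\frac1{\pi_{s(i)l}(f_i)}-1\Big)\longrightarrow0 .
$$

*The iterations.* Take $l$ so large that $\varepsilon_l\le1/(4n)$. We claim that along every run, for all $q\ge1$ and all $i$,

$$
p^q_{s(i)}\ge\frac1{2n}\qquad\text{and}\qquad1-t^q_{i,s(i)}\le2n\varepsilon_l\le\frac12 . \tag{5.1}
$$

The first inequality implies the second, since (3.2) gives $1-t^q_{i,s(i)}\le\varepsilon_l/p^q_{s(i)}$.

We prove the first by induction. An accepted draw leaves no class empty, so the second average in (3.1) is at least $1/n$. Since $\gamma_0=1$, this settles $q=1$. If (5.1) holds at $q$, then for $s=s(i)$ the first average in (3.1) is at least $t^q_{i,s(i)}/n\ge1/(2n)$. Thus $p^{q+1}_{s(i)}\ge1/(2n)$, which proves the claim.

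*The limits.* By (5.1) and (3.1), for all $q\ge1$ and all $i,s$,

$$
\big|t^q_{is}-1_{S'_s}(f_i)\big|\le2n\varepsilon_l,
\qquad
\Big|p^{q+1}_s-\frac{n_s}n\Big|\le2n\varepsilon_l+\gamma_q .
$$

Since $\gamma_q\to0$ and $\varepsilon_l\to0$, both limits in $l$ follow, for either kind of output.

For an i.i.d. sample, almost surely every $f_i$ lies in $\bigcup_sS'_s$. The strong law then gives $n_s/n\to\mathcal P_X(S'_s)=p_s$.

*The DS algorithm.* Once $\varepsilon_l<1$, the unique maximizer of $s\mapsto g_{sl}(f_i)$ is $s(i)$. The classes are then exact and the weights equal $n_s/n$. □
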